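# A TRIANGLE INEQUALITY IN THE CHANGE-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

*Abstract.* A change-point is to be located exactly in a sequence of independent observations whose distributions before and after the change are known. For the uniform prior and every sample size, we show that the square root of the gain of the Bayes rule over guessing satisfies the triangle inequality. Consequently the square root of the limiting minimax probability of a correct decision, which is Lorden's $L$-number, is a metric on the set of all probability distributions on a given space. No larger power of the $L$-number is a metric in general. The $L$-number lies between one half and one times $\int (p-q)^2/\max(p,q)$, and both constants are sharp. In regular families the metric agrees locally with a multiple of the Fisher metric, but it has no isometric embedding in Hilbert space.

## 1. Introduction and Summary

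Suppose that independent observations switch at an unknown moment from a distribution $P$ with density $p$ to a distribution $Q$ with density $q$. Rukhin (1994) showed that the minimax probability of finding this moment exactly tends to

$$L(P,Q)=e^{-\rho(P,Q)},\qquad \rho(P,Q)=\sum_{k=1}^\infty \frac1k\int\min\big(p^{\otimes k},q^{\otimes k}\big)\,d\mu^{k}; \tag{1.1}$$

see also Hu and Rukhin (1995). He observed that $\rho$ is symmetric, infinite when $P=Q$ and zero for singular pairs, and he proposed it as an information-type divergence. The same $L$ governs nearly optimal sequential tests (Lorden, 1977; Bartroff and Tartakovsky, 2024). It is also a discrete Pickands constant (Dębicki and Hashorva, 2017).

We ask whether this divergence gives a distance. If a change from $P$ to $Q$ is hard to locate, and so is a change from $Q$ to $R$, how easy can a change from $P$ to $R$ be? The answer is that, for any three distributions on the same space,

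$$\sqrt{L(P,R)}\le\sqrt{L(P,Q)}+\sqrt{L(Q,R)}. \tag{1.2}$$

To the best of our knowledge, the papers above and related work compare $L$ with other characteristics of a single pair of distributions, and (1.2) has not been considered. Triangle inequalities are known for square roots of several $f$-divergences, such as the Jensen–Shannon divergence (Endres and Schindelin, 2003; Österreicher and Vajda, 2003). They follow by integrating a pointwise inequality, or from an embedding in Hilbert space. Here the divergence involves product measures of all orders, and we shall see that no isometric embedding exists.

In Section 2 we prove a finite-sample inequality of which (1.2) is the limit. It requires independence, but not identical distributions, absolute continuity or moments. The proof plays three CUSUM statistics against each other, two running forward in time and one backward.

In Section 3 we deduce (1.2) and study the resulting metric. We obtain explicit bounds that determine $\rho$ to within $\log 2$ for every pair of distinct distributions. They identify the metric locally in regular families and show that the exponent $1/2$ in (1.2) cannot be increased.

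## 2. Triangle Inequality for a Fixed Sample Size

In this section $P=(P_1,\dots,P_n)$, $Q=(Q_1,\dots,Q_n)$ and $R=(R_1,\dots,R_n)$ are sequences of distributions. For each $j$, the distributions $P_j,Q_j,R_j$ have densities $p_j,q_j,r_j$ with respect to a measure $\mu_j$. A change from $P$ to $Q$ at $\nu\in\{0,\dots,n\}$ gives the sample the density

$$f_\nu(x)=\prod_{j\le\nu}p_j(x_j)\prod_{j>\nu}q_j(x_j).$$

Put

$$G_n(P,Q)=\int\max_{0\le\nu\le n}f_\nu\;d\mu_1\cdots d\mu_n-1 .$$

Under the uniform prior, maximum likelihood is the Bayes rule for the zero-one loss, and it is correct with probability $(1+G_n)/(n+1)$. Thus $G_n/(n+1)$ is its gain over guessing. We write $G_k$ for the same quantity computed from the first $k$ observations, with $G_0=0$.

Let $X_j\sim P_j$ be independent, and let $\Lambda_j=q_j(X_j)/p_j(X_j)$. The CUSUM statistic of the pair $(P,Q)$ (Page, 1954) is given by

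$$W_0=1,\qquad W_k=\max(1,\Lambda_kW_{k-1}).$$

The first lemma collects its elementary properties.

**LEMMA 1.** *For $1\le k\le n$,*

$$\Pr(W_k\ge t)\le 1/t\qquad(t>0), \tag{2.1}$$

$$g_k(P,Q):=G_k(P,Q)-G_{k-1}(P,Q)=E(1-\Lambda_kW_{k-1})_+ . \tag{2.2}$$

*If $0\le c\le a$, then*

$$\int E\,(ap_k-cq_kW_{k-1})_+\,d\mu_k=E(a-cW_k)_++c\,g_k(P,Q). \tag{2.3}$$

PROOF. The variable $W_k$ is the largest of $1,\Lambda_k,\Lambda_k\Lambda_{k-1},\dots,\Lambda_k\cdots\Lambda_1$. Since $E\Lambda_j\le1$, these form a nonnegative supermartingale, and (2.1) is Ville's maximal inequality.

Let $M_k$ be the maximal likelihood of the first $k$ observations. Then

$$M_k=\max(M_{k-1}q_k,\ p_1\cdots p_k)=M_{k-1}q_k+(p_1\cdots p_k-M_{k-1}q_k)_+ .$$

Where $p_1\cdots p_{k-1}>0$, we have $M_{k-1}/(p_1\cdots p_{k-1})=W_{k-1}$. Integration gives (2.2).

The left side of (2.3) equals $E(a-c\Lambda_kW_{k-1})_+$. For $z\ge0$ and $c\le a$,

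$$(a-cz)_+=\big(a-c\max(1,z)\big)_++c(1-z)_+ ,$$

and (2.3) follows from (2.2). ∎

The maximal inequality will also be used in the following form.

**LEMMA 2.** *Let $V\ge0$ satisfy $\Pr(V>t)\le1/t$ for all $t>0$. Let $A$ be concave and nondecreasing on $[0,\infty)$, with $A(0)=0$ and Lipschitz constant at most $\tau$. Then for $0<b<1$,*

$$E\,[A(V)-bA(V/b)]\le\tau\log(1/b).$$

PROOF. We have $A(v)-bA(v/b)=\int_0^v[A'(t)-A'(t/b)]\,dt$, and the integrand is nonnegative. The expectation is therefore at most $\int_0^\infty[A'(t)-A'(t/b)]\,t^{-1}dt$. Restricted to $[\varepsilon,T]$, this integral equals

$$\int_\varepsilon^{\varepsilon/b}\frac{A'(t)}t\,dt-\int_T^{T/b}\frac{A'(t)}t\,dt\le\tau\log(1/b).$$

Let $\varepsilon\to0$ and $T\to\infty$. ∎

**THEOREM 1.** *In the model with independent observations, for every $n$ and all sequences $P,Q,R$,*

$$\sqrt{G_n(P,R)}\le\sqrt{G_n(P,Q)}+\sqrt{G_n(Q,R)}. \tag{2.4}$$

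PROOF. Fix $0<\tau<1$ and put $x_k=\tau G_k(P,R)-G_k(Q,R)$. We shall prove that

$$(1-\tau)\,x_n\le\tau\,G_n(P,Q). \tag{2.5}$$

This is the same as

$$G_n(P,R)\le\frac{G_n(P,Q)}{1-\tau}+\frac{G_n(Q,R)}{\tau},$$

and taking the infimum over $\tau$ gives (2.4).

By (2.2), $G_k(P,Q)$ is nonnegative and nondecreasing in $k$. We may therefore replace $n$ by an index $k\le n$ at which $x_k$ is largest. If that index is $0$, there is nothing to prove. So assume that $x_n=\max_{k\le n}x_k$, and set

$$m_k=\max_{0\le j\le k}x_j,\qquad\lambda_k=m_k-x_k,\qquad y_k=m_k-m_{k-1}.$$

Then $\lambda_k\ge0$, $y_k\ge0$, and

$$\lambda_0=\lambda_n=0,\qquad\sum_{k=1}^ny_k=x_n,\qquad y_k>0\ \Rightarrow\ \lambda_k=0. \tag{2.6}$$

*Step 1: the two forward statistics.* Let $W_k$ be the CUSUM statistic of $(Q,R)$, and let $W_k'$ be that of $(P,R)$. Only their marginal distributions will matter. For $a,b,c\ge0$ define

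$$B_k(a,b,c)=\tau E\min(a,cW_k')+E(b-cW_k)_++\lambda_kc .$$

Note that $\min(a,z)=a-(a-z)_+$ and

$$\lambda_k-\lambda_{k-1}=y_k-\tau g_k(P,R)+g_k(Q,R).$$

Applying (2.3) to both pairs, we obtain

$$\int B_{k-1}(ap_k,bq_k,cr_k)\,d\mu_k=B_k(a,b,c)-c\,y_k\qquad\text{if }c\le\min(a,b). \tag{2.7}$$

Now eliminate the variable attached to $R$ by setting

$$A_k(a,b)=\inf_{c\ge0}B_k(a,b,c),\qquad A_k(v)=A_k(v,1).$$

The function $B_k$ is continuous in $c$. Since $W_k\ge1$, it is nondecreasing in $c$ for $c\ge b$. Hence the infimum is attained in $[0,b]$.

The function $A_k(a,b)$ is homogeneous of degree one, and the choice $c=0$ shows that $0\le A_k(a,b)\le b$. As an infimum of functions with the same properties, $A_k(v)$ is concave, nondecreasing and $\tau$-Lipschitz.

If $\lambda_k=0$, the choice $c=1$ gives $A_k(0)=0$. Also, for $v\ge1$ we have $A_0(v)=\min_{0\le c\le1}(\tau c+1-c)$. Thus

$$A_0(v)=\tau\quad(v\ge1),\qquad A_n(1)\le\tau. \tag{2.8}$$

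*Step 2: an inequality involving only $P$ and $Q$.* Let $Y_j\sim Q_j$ be independent, and put $\Gamma_j=p_j(Y_j)/q_j(Y_j)$. Fix $v\ge1$, and let $c\in[0,1]$ minimize $B_k(v,1,\cdot)$. Homogeneity, the identity $A_{k-1}(a,0)=0$, and (2.7) give

$$\begin{aligned}EA_{k-1}(v\Gamma_k)&=\int A_{k-1}(vp_k,q_k)\,d\mu_k\\&\le\int B_{k-1}(vp_k,q_k,cr_k)\,d\mu_k=A_k(v)-c\,y_k .\end{aligned} \tag{2.9}$$

We need a lower bound for $c$. For $0<b<1$ put

$$H_k(v)=A_k(v)-bA_k(v/b)=A_k(v,1)-A_k(v,b).$$

Since $A_k(v,b)\le B_k(v,b,c)$, inequality (2.1) yields

$$\begin{aligned}H_k(v)&\ge E\big[(1-cW_k)_+-(b-cW_k)_+\big]\\&\ge(1-b)\Pr(cW_k\le b)\ge(1-b)(1-c/b).\end{aligned}$$

Solving for $c$ and substituting in (2.9), we get

$$EA_{k-1}(v\Gamma_k)\le A_k(v)-b\,y_k\Big(1-\frac{H_k(v)}{1-b}\Big)\qquad(v\ge1). \tag{2.10}$$

*Step 3: the backward statistic.* Define

$$V_n=1,\qquad V_{k-1}=\max(1,\Gamma_kV_k).$$

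Then $V_k\ge1$, and $V_k$ is independent of $\Gamma_k$. This is the CUSUM statistic of the pair $(Q,P)$ with time reversed. A change from $Q$ to $P$ in reversed time produces the same family of densities as a change from $P$ to $Q$. Lemma 1 therefore gives

$$\Pr(V_k\ge t)\le1/t,\qquad\sum_{k=1}^nE(1-\Gamma_kV_k)_+=G_n(P,Q). \tag{2.11}$$

Put $v=V_k$ in (2.10) and take expectations. If $y_k>0$, then $A_k(0)=0$ by (2.6), so Lemma 2 gives $EH_k(V_k)\le\tau\log(1/b)$. Letting $b\uparrow1$, we find that, whether or not $y_k>0$,

$$EA_{k-1}(\Gamma_kV_k)\le EA_k(V_k)-(1-\tau)y_k .$$

Now $V_{k-1}=\Gamma_kV_k+(1-\Gamma_kV_k)_+$, and $A_{k-1}$ is $\tau$-Lipschitz. Hence

$$EA_{k-1}(V_{k-1})\le EA_k(V_k)-(1-\tau)y_k+\tau E(1-\Gamma_kV_k)_+ .$$

Summing over $k$ and using (2.6), (2.8) and (2.11), we obtain

$$\tau\le\tau-(1-\tau)x_n+\tau G_n(P,Q),$$

which is (2.5). ∎

Step 2 compares two value functions at a point where their difference is extremal. This idea is borrowed from comparison proofs for Bellman equations (Crandall and Lions, 1983).

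Suppose that the distributions do not depend on $j$. Reversing the order of the observations shows that $G_n(P,Q)=G_n(Q,P)$. Moreover $G_n\ge G_1$, which is the total variation distance, and $G_n(P,P)=0$. In this case, therefore, $\sqrt{G_n}$ *is a metric for every* $n\ge1$.

Independence cannot be dropped by allowing $p_j,q_j,r_j$ to be arbitrary conditional densities given the past. Let the first observation be $0$ under $P$, and $1$ under $Q$ and $R$. Let all later observations be $0$, except that under $R$ they are $1$ whenever the first one was $0$. Then $G_n(P,Q)=1$ and $G_n(Q,R)=0$, while $G_n(P,R)=n$.

## 3. The Minimax Metric and Information-Type Measures

From now on $P$ and $Q$ are single distributions with densities $p$ and $q$ with respect to $\mu$. Let

$$S_k=\sum_{j\le k}\log\frac{q(X_j)}{p(X_j)},\qquad S_0=0,$$

with infinite values allowed. The next lemma is known. We include its proof to cover ties and singular parts. Statement (i) is Lemma 1 of Rukhin (1994), where ties are excluded. The expectation in (ii) appears in Theorem 2.1 of Dębicki and Hashorva (2017).

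**LEMMA 3.** (i) *As $n\to\infty$, both $G_n(P,Q)/n$ and the minimax probability of a correct decision tend to*

$$L(P,Q)=P(S_k\le0\text{ for all }k\ge1)\;Q(S_k>0\text{ for all }k\ge1). \tag{3.1}$$

(ii) *Under $P$, let $W=\sup_{k\ge0}e^{S_k}$, and let $\Lambda$ be a copy of $e^{S_1}$ independent of $W$. Then $L(P,Q)=E(1-\Lambda W)_+$.*

PROOF. For a random walk $T_k$, the Sparre Andersen–Spitzer formula states that

$$\Pr(T_k\le0\text{ for all }k\ge1)=\exp\Big\{-\sum_{k\ge1} k^{-1}\Pr(T_k>0)\Big\}.$$

It remains true when $\le,>$ are replaced by $<,\ge$ (Feller, 1971, Section XII.7). Steps equal to $-\infty$ are handled by truncation in the generating-function form of the formula. Since

$$P(S_k>0)+Q(S_k\le0)=\int\min(p^{\otimes k},q^{\otimes k})\,d\mu^k,$$

the expressions (3.1) and (1.1) agree.

The largest maximizer of the likelihood equals the true $\nu$ with probability $\alpha_\nu\beta_{n-\nu}$, where

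$$\alpha_m=P(S_k\le0,\ 1\le k\le m),\qquad\beta_m=Q(S_k>0,\ 1\le k\le m).$$

These sequences decrease to the two factors in (3.1). Thus $\alpha_\nu\beta_{n-\nu}\ge L$ for every $\nu$, and the average over $\nu$, which is $(1+G_n)/(n+1)$, tends to $L$. The minimax probability lies between $L$ and this average. This proves (i).

Finally, $W_k$ has the distribution of $\max_{0\le j\le k}e^{S_j}$ under $P$. By (2.2), $g_k\to E(1-\Lambda W)_+$, and (ii) follows from (i). ∎

**THEOREM 2.** *The function $d(P,Q)=\sqrt{L(P,Q)}$ is a metric on the set of all probability distributions on a measurable space.*

PROOF. Divide (2.4) by $\sqrt n$ and apply Lemma 3 to obtain (1.2). Symmetry and $L(P,P)=0$ are evident from (1.1). If $P\ne Q$, then $h=\int\sqrt{pq}\,d\mu<1$. The $k$th integral in (1.1) is at most $h^k$, so $L(P,Q)\ge1-h>0$. ∎

For example, split a change from $P_0$ to $P_m$ into $m$ smaller changes through arbitrary intermediate distributions. Then the average of the numbers $L(P_{i-1},P_i)$ is at least $L(P_0,P_m)/m^2$.

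We next compare $L$ with two $f$-divergences,

$$J(P,Q)=\int\frac{(p-q)^2}{\max(p,q)}\,d\mu,\qquad D(P,Q)=\int\Big[\,|p-q|-\min(p,q)\,\Big|\log\frac pq\Big|\,\Big]d\mu ,$$

with the usual conventions where a density vanishes.

**THEOREM 3.** *For all $P$ and $Q$,*

$$\tfrac12J(P,Q)\le L(P,Q)\le D(P,Q)\le J(P,Q). \tag{3.2}$$

*The constants $\frac12$ and $1$ in the comparison of $L$ with $J$ are best possible.*

PROOF. Define the nonnegative homogeneous kernel

$$\kappa(u,w)=\min(u,w)-\int\min(up,wq)\,d\mu .$$

The variable $W$ of Lemma 3 has the same distribution as $\max(1,\Lambda W)$, and $\Pr(W>t)\le1/t$. Hence, for every $u\ge1$,

$$E\kappa(u,W)=E\big[\min(u,\max(1,\Lambda W))-\min(u,\Lambda W)\big]=E(1-\Lambda W)_+=L. \tag{3.3}$$

Let $U,U'$ be independent positive variables with a common tail $F(y)=\Pr(U>y)\le1/y$. Then $E\min(pU,qU')=\int_0^\infty F(y/p)F(y/q)\,dy$, where $F(y/0)=0$. It follows that

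$$E\kappa(U,U')=\frac12\int\!\!\int_0^\infty\big[F(y/p)-F(y/q)\big]^2dy\,d\mu. \tag{3.4}$$

For the lower bound, let $F$ be the tail of $W$. By (3.3), the left side of (3.4) is then $L$. Fix a point at which $0<q<p$, and put $t=p/q$ and $\varphi(y)=F(y/p)-F(y/q)$. For $q\le y<p$, telescoping gives

$$\sum_{i\ge0}\varphi(t^iy)=F(y/p)=1 .$$

By the Cauchy–Schwarz inequality, $\sum_it^i\varphi(t^iy)^2\ge1-1/t$. Therefore

$$\int_q^\infty\varphi(y)^2dy=\int_q^p\sum_{i\ge0}t^i\varphi(t^iy)^2\,dy\ge\frac{(p-q)^2}p .$$

If $q=0<p$, the same bound holds because $\varphi=1$ on $(0,p)$. The case $p<q$ is symmetric. This proves $L\ge J/2$.

For the upper bound, take $F(y)=\min(1,1/y)$, with $U,U'$ independent of $W$. By homogeneity,

$$E\kappa(U,w)=\int_{1/w}^\infty\kappa(s,1)\,s^{-2}ds ,$$

which is nondecreasing in $w$. Since $W$ is stochastically smaller than $U'$, (3.3) gives

$$L=E\kappa(U,W)\le E\kappa(U,U').$$

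For $q<p$, the inner integral in (3.4) is now

$$\int_q^p(1-q/y)^2dy+\int_p^\infty\frac{(p-q)^2}{y^2}\,dy=2\Big[p-q-q\log\frac pq\Big].$$

Thus $E\kappa(U,U')=D$. The inequality $D\le J$ follows from $\log(p/q)\ge1-q/p$.

Finally, for $P=(1,0)$ and $Q=(1-a,a)$, formula (1.1) gives $L=a$, while $J=a+a^2$. The choices $a=1$ and $a\to0$ show that the constants are sharp. ∎

Theorem 3 determines $\rho$ to within $\log2$ whenever $P\neq Q$. Its lower bound is at least $1-h$, and so improves the bound $(1-2h)_+/(1-h)$ of Dębicki and Hashorva (2017, Theorem 3.1). Its upper bound $D$ improves the classical bounds of $L$ by the two Kullback–Leibler numbers (see Bartroff and Tartakovsky, 2024, (13)). Indeed, $D$ is at most either number, because $(p+q)\log(p/q)\ge2(p-q)$ for $p\ge q$. Table 1 shows the bounds in the normal case.

*Table 1: The bounds (3.2) for unit-variance normal distributions whose means differ by $2\Delta$. The values of $L$ are from Rukhin (1994).*

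| $\Delta$ | $J/2$ | $L$ | $D$ |
|---|---|---|---|
| 0.1 | .017 | .018 | .019 |
| 0.3 | .118 | .127 | .152 |
| 0.5 | .256 | .280 | .370 |
| 1.0 | .598 | .641 | 1.032 |

The bounds $J/2$ and $D$ merge for nearby members of a regular family. Together with Theorem 2, this gives a sharp bound on the sensitivity of the minimax probability to either distribution.

**COROLLARY.** *Let a one-parameter family $P_\theta$ be differentiable in quadratic mean at $\theta$, with Fisher information $I$. Then*

$$L(P_\theta,P_{\theta+t})=\tfrac12It^2+o(t^2), \tag{3.5}$$

$$\lim_{t\to0}\ \sup_Q\frac{|d(P_{\theta+t},Q)-d(P_\theta,Q)|}{|t|}=\sqrt{I/2}. \tag{3.6}$$

*In particular, $|\partial_\theta L(P_\theta,Q)|\le\sqrt{2I\,L(P_\theta,Q)}$ for every $Q$ for which this derivative exists.*

PROOF. Both $J/2$ and $D$ have the form $\int(\sqrt p-\sqrt q)^2w(p,q)\,d\mu$, where $0\le w\le4$ and $w\to2$ as $q/p\to1$. Take $p=p_\theta$ and $q=p_{\theta+t}$, and let $s$ be the score. Then $t^{-2}(\sqrt q-\sqrt p)^2\to s^2p/4$ in $L^1(\mu)$, and $q/p\to1$ in $P_\theta$-probability. Hence both bounds equal $It^2/2+o(t^2)$, which proves (3.5).

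By Theorem 2, the supremum in (3.6) equals $d(P_\theta,P_{\theta+t})/|t|$, and it is attained at $Q=P_\theta$. This gives (3.6). The last assertion follows from $L=d^2$. ∎

In the unit-variance normal location family, (3.5) gives $L(P_{-t},P_t)\sim4L(P_0,P_{t})$, and $L(P_0,P_t)=L(P_0,P_{-t})$. Thus $L^\gamma$ violates the triangle inequality for every $\gamma>1/2$, and the right side of (1.2) cannot be multiplied by any constant less than one. By Lemma 3, the same holds for (2.4) if the inequality is required for all $n$.

Representation (3.4) with $F(y)=\min(1,1/y)$ shows that $\sqrt D$ is a Hilbert space distance. Since $D/2\le L\le D$, the metric $d$ embeds in Hilbert space with distortion at most $\sqrt2$. This fact alone would give (1.2) only with an extra factor $\sqrt2$. An isometric embedding is impossible, as the following example shows.

Consider the four distributions

$$P_1=(.4,.1,.5,0),\quad P_2=(.1,.4,.5,0),\quad P_3=(.1,.4,0,.5),\quad P_4=(.4,.1,0,.5).$$

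For the pairs $(P_2,P_3)$ and $(P_4,P_1)$, the $k$th integral in (1.1) is $2^{-k}$, so $L=.5$.

For $(P_1,P_2)$ and $(P_3,P_4)$, the walk $S_k$ has steps $0$ and $\pm\log4$. The gambler's ruin formula and (3.1) give $L=\frac34\cdot(.4\cdot\frac34)=.225$.

For the diagonals $(P_1,P_3)$ and $(P_2,P_4)$, the $k$th integral is $2^{-k}$ times the corresponding integral for the Bernoulli distributions with parameters $.2$ and $.8$. The latter is at most $.4$, so $L\ge2^{-.4}>.75$.

The squared diagonals of this quadrilateral thus sum to more than $1.5$, while its squared sides sum to $1.45$. In Hilbert space the first sum never exceeds the second.

It would be of interest to know whether (1.2) persists when the estimate is only required to fall within a fixed distance of the change-point.

## References

Bartroff, J. and Tartakovsky, A. G. (2024). Beyond boundaries: Gary Lorden's groundbreaking contributions to sequential analysis. arXiv:2403.18782.

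Crandall, M. G. and Lions, P.-L. (1983). Viscosity solutions of Hamilton–Jacobi equations. *Trans. Amer. Math. Soc.* **277**, 1–42.

Dębicki, K. and Hashorva, E. (2017). On extremal index of max-stable stationary processes. *Probab. Math. Statist.* **37**. arXiv:1704.01563.

Endres, D. M. and Schindelin, J. E. (2003). A new metric for probability distributions. *IEEE Trans. Inform. Theory* **49**, 1858–1860.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Hu, I. and Rukhin, A. L. (1995). A lower bound for error probability in change-point estimation. *Statist. Sinica* **5**, 319–331.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* **5**, 1–21.

Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.* **55**, 639–653.

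Page, E. S. (1954). Continuous inspection schemes. *Biometrika* **41**, 100–115.

Rukhin, A. L. (1994). Asymptotic minimaxity in the change-point problem. In *Change-point Problems*, IMS Lecture Notes–Monograph Series **23**.
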